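# Optimal Rate of Asymptotic Independence for the Median and the Median Absolute Deviation and Its Modifications

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample median and the sample median absolute deviation (MAD) are asymptotically independent for regular symmetric parent distributions, and for some others. This is due to Falk (1997), and Serfling and Mazumder (2009) extended it to the modified sample MAD with index $k$. We determine how fast this independence can set in, for a fixed parent and fixed $k$. Under only the conditions of their limit theorem, and for every odd $k$ (the usual MAD is $k=1$), the distance between the joint law and the product of its marginals cannot be $o(n^{-2})$. The same holds for even $k$ if the parent is smooth near the three points entering those conditions. One smooth symmetric parent attains $O(n^{-2})$ in total variation for every $k$. Among smooth parents giving asymptotic independence, exactly four rates occur: $n^{-1/2}$, $n^{-1}$, $n^{-3/2}$ and $n^{-2}$. The normal distribution has the slowest, the best unimodal parents have $n^{-3/2}$, and the fastest requires at least three modes.

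*AMS 2000 Subject Classification:* Primary 62G20; Secondary 62G30, 62E10

*Key words and phrases:* Median; Median absolute deviation; Asymptotic independence; Lower bound; Rate of convergence; Functional equation.

## 1 Introduction

The sample mean and variance are independent when the parent is normal, a property that characterizes the normal law (Geary, 1936). For their robust counterparts, the median and the MAD, independence is known to hold in the limit. Here we ask how close to independence they can be brought by a good choice of parent. We prove a lower bound, construct a parent attaining it, and identify all smooth parents that do so.

We first fix notation. Let $X$ have distribution $F$, with median $\nu=F^{-1}(1/2)$, and let $\zeta$ be the median of $|X-\nu|$. For a random sample with ordered values $X_{1:n}\le\dots\le X_{n:n}$, and for $1\le k\le n-1$, put

$$\mathrm{Med}_n=\tfrac12\Big(X_{\lfloor\frac{n+1}2\rfloor:n}+X_{\lfloor\frac{n+2}2\rfloor:n}\Big),\qquad 
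\mathrm{MAD}^{(k)}_n=\tfrac12\Big(W_{\lfloor\frac{n+k}2\rfloor:n}+W_{\lfloor\frac{n+k+1}2\rfloor:n}\Big),$$

where the $W_{i:n}$ are the ordered values of $|X_i-\mathrm{Med}_n|$. The usual MAD has $k=1$. Larger $k$ improves the breakdown points of projection-based statistics (Tyler, 1994, Gather and Hilker, 1997).

Call $F$ *regular* if it is continuous near $\nu$ and $\nu\pm\zeta$ and differentiable at these points, with

$$F'(\nu)>0,\qquad F'(\nu-\zeta)+F'(\nu+\zeta)>0. \tag{1}$$

Call $F$ *smooth* if it is also infinitely differentiable near the three points. For regular $F$ and fixed $k$, Serfling and Mazumder (2009, Theorem 4 and Corollary 5), extending Falk (1997), show that the two statistics are jointly asymptotically normal, and asymptotically independent exactly when

$$F'(\nu)\{1-4F(\nu-\zeta)\}+F'(\nu-\zeta)-F'(\nu+\zeta)=0. \tag{2}$$

Symmetric parents satisfy (2).

Their exponential inequality suggests that much more might be possible. It shows that, up to exponentially small probabilities, only the behavior of $F$ near the three points matters. Three essentially arbitrary functions are thus available for removing the dependence, and (2) imposes just one scalar constraint on them.

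To measure what remains, let $\mathcal D_n$ be the joint law of $(\mathrm{Med}_n,\mathrm{MAD}_n^{(k)})$ minus the product of its marginals. With suprema over Borel sets, put

$$\alpha_n=\sup_{A,B\subset\mathbb R}|\mathcal D_n(A\times B)|,\qquad \beta_n=\sup_{C\subset\mathbb R^2}|\mathcal D_n(C)|.$$

Thus $\alpha_n\le\beta_n$, and $\beta_n$ is the largest error in any probability computed as if the two statistics were independent. Our lower bounds are for $\alpha_n$ and our upper bounds for $\beta_n$.

The earlier work known to us on this joint law is of first order. It includes the Bahadur representations of Hall and Welsh (1985) and Mazumder and Serfling (2009), and the joint limit laws with other quantiles of Bräutigam and Kratz (2019). Nagatsuka et al. (2013) give the exact marginal law of the MAD. Rates of asymptotic independence have been studied for order statistics (Falk and Reiss, 1988, Dytso, Cardone, and Rush, 2020), but there the dependence is the same for all continuous parents. We know of no previous lower bound or exact rate for the median and MAD under (2).

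For fixed $F$ and $k$, we establish the following:

$$\textit{for regular } F \textit{ and odd } k,\ \ \limsup n^2\alpha_n\ge c,\ \textit{ with } c>0 \textit{ an absolute constant}; \tag{3}$$

$$\textit{one smooth symmetric } F \textit{ has } \beta_n=O(n^{-2}) \textit{ for every } k; \tag{4}$$

$$\textit{for smooth } F \textit{ satisfying (2) and any } k, \textit{ the rate is } n^{-1/2},\ n^{-1},\ n^{-3/2} \textit{ or } n^{-2}. \tag{5}$$

The exponent 2 arises because independence leads to a functional equation that can be solved through degree four but not through degree five. In (3) the parent need not have a density, and the differentiability required to reach degree five is extracted from the equation itself. For even $k$ we prove the lower bound only for smooth $F$. Parents varying with $n$ are not treated.

Section 2 proves (3). Section 3 derives an expansion of the joint density and obtains (4) and (5).

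## 2 Lower Bound for the Dependence between $\mathrm{Med}_n$ and $\mathrm{MAD}_n^{(k)}$

**Theorem 1** *There is an absolute constant $c>0$ such that, for every regular $F$ and every fixed odd $k$,*

$$\limsup_{n\to\infty,\ n\text{ odd}}n^2\alpha_n\ge c.$$

Since $\alpha_n$ and $\beta_n$ are invariant under changes of location and scale, we assume from now on that $\nu=0$ and $F'(0)=1/2$. For small $x$ and $y$, think of $x$ as a value of the median and of $t=\zeta-y$ as a value of the MAD. Put

$$s=2F(x)-1,\qquad a=\frac{F(x-t)}{F(x)},\qquad b=\frac{1-F(x+t)}{1-F(x)},\qquad D=\tfrac12\log\frac ab,$$

$$u=\sqrt{(1-a)(1-b)}-\sqrt{ab},\qquad v=\sqrt{(1-a)(1-b)}+\sqrt{ab}.$$

At the origin $a+b=1$ and $0<a<1$, so that $u=0$ and $v=v_0>0$ there. Also $u=O(|x|+|y|)$. With $\lambda(z)=\log\{4F(-\zeta+z)\}$ and $\rho(z)=\log\{4(1-F(\zeta-z))\}$, we have

$$\log 2a=\lambda(y+x)-\log(1+s),\qquad \log 2b=\rho(y-x)-\log(1-s). \tag{6}$$

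The relations $uv=1-a-b$ and $a+b=2\sqrt{ab}\cosh D$ give

$$v-u=2\sqrt{ab}=\frac{1-u^2}{\cosh D+u}, \tag{7}$$

and hence

$$2\log(1-u)=\log 4ab+2\log\Big(1+\frac{\cosh D-1}{1+u}\Big). \tag{8}$$

As $F$ may be singular, we parametrize $x$ by

$$x=x(\xi)=F^{-1}\big((1+\sin\xi)/2\big),\qquad\text{so that}\quad s=\sin\xi,\quad x=\xi+o(\xi).$$

For a function $G(\xi,y)$, let $\|G\|_\varepsilon$ be the average of $|G|$ over $[-\varepsilon,\varepsilon]^2$. For a function of one variable, average over $[-\varepsilon,\varepsilon]$. The seminorm

$$[G]_\varepsilon=\inf_\psi\|G-\psi(y)\|_\varepsilon$$

measures how much $G$ depends on the median. The average of $|G(\xi,y)-G(\xi',y)|$ over $[-\varepsilon,\varepsilon]^3$ lies between $[G]_\varepsilon$ and $2[G]_\varepsilon$. Consequently $[\phi(G_1,G_2)]_\varepsilon\le2L([G_1]_\varepsilon+[G_2]_\varepsilon)$ whenever $\phi$ is $L$-Lipschitz. Limits below are as $\varepsilon\to0$, and pointwise error terms are uniform on $[-\varepsilon,\varepsilon]^2$.

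The proof of Theorem 1 rests on two lemmas. The first shows that near independence makes $u$ and $v$ nearly free of $\xi$. The second limits how far this can go.

**Lemma 2** *Let $F$ be regular and $k$ odd, and suppose that $A=\limsup_{n\text{ odd}}n^2\alpha_n<\infty$. Let $|u|\le B\varepsilon$ on $[-\varepsilon,\varepsilon]^2$ for all small $\varepsilon$. Then, with $C_B$ depending only on $B$,*

$$\limsup\varepsilon^{-5}[u]_\varepsilon\le C_BA,\qquad [v]_\varepsilon=O(\varepsilon^3).$$

**Lemma 3** *Let $F$ be regular, with $[u]_\varepsilon=O(\varepsilon^5)$ and $[v]_\varepsilon=O(\varepsilon^3)$. Put $\lambda_*(z)=z-z^2/2-z^4/12$. Then*

(i) *$\lambda(0)=\rho(0)=0$, $\lambda'(0)=\rho'(0)=1$, and $u=-y+o(\varepsilon)$;*

(ii) *$\|x-\xi\|_\varepsilon+\|\lambda-\lambda_*\|_\varepsilon+\|\rho-\lambda_*\|_\varepsilon=O(\varepsilon^4)$;*

(iii) *$\liminf\varepsilon^{-5}[u]_\varepsilon\ge c_1$, for an absolute constant $c_1>0$.*

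**Corollary 4** *If $F$ is regular, $k$ is odd and $\alpha_n=O(n^{-2})$, then $\nu\pm\zeta$ are the quartiles of $F$, $F'(\nu\pm\zeta)=F'(\nu)/2$, and $F$ is not unimodal.*

**Proof of Corollary 4.** Lemma 2 supplies the hypotheses of Lemma 3, and (i) gives the first two assertions. By (ii),

$$\varepsilon^{-3}\{4F(-\zeta+\varepsilon z)-1-\varepsilon z\}\to-z^3/3\quad\text{in }L^1[-1,1].$$

So $F$ is neither convex nor concave in any neighborhood of $-\zeta$, and likewise at $\zeta$. A unimodal $F$ has at most one such point. □

**Proof of Theorem 1.** We may assume $A<\infty$. Both lemmas then apply, and Lemma 3(i) allows $B=2$. Hence $A\ge c_1/C_2$. □

**Proof of Lemma 2.** We condition on the median, as in Falk (1997), and then compare two sample sizes.

Let $n=2m+1$ and $k=2j+1$. Write $X_i=F^{-1}(U_i)$ with the $U_i$ independent and uniform, and put $U_{m+1:n}=(1+\sin\Xi)/2$. Then $\Xi$ has density proportional to $\cos^n\xi$ on $(-\pi/2,\pi/2)$. Given a small value $\Xi=\xi$, the median is $x(\xi)$. The numbers of observations below $x-t$ and above $x+t$ are independent Binomial$(m,a)$ and Binomial$(m,b)$, and $\mathrm{MAD}_n^{(k)}\le t$ exactly when their sum is at most $m-j$. Thus

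$$P(\mathrm{MAD}_n^{(k)}\le t\mid\Xi=\xi)=P(S_m\le-j)=:\Psi_m(u,v),$$

where $S_m$ is a sum of $m$ independent steps in $\{1,0,-1\}$. The steps $1$ and $-1$ have probabilities

$$w_+=ab=(v-u)^2/4,\qquad w_-=(1-a)(1-b)=(v+u)^2/4.$$

The derivatives of $\Psi_m$ in $w_+$ and $w_-$ are $-mP(S_{m-1}=-j)$ and $mP(S_{m-1}=1-j)$. Tilting to a symmetric walk gives $P(S_{m-1}=i)=(w_+/w_-)^{i/2}(1-u^2)^{m-1}p(i)$, where

$$p(i)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\sigma^2+\sigma^2\cos\theta)^{m-1}\cos(i\theta)\,d\theta,\qquad \sigma^2=\frac{v^2-u^2}{2(1-u^2)}.$$

Therefore $\partial_u\Psi_m$ and $\partial_v\Psi_m$ are given, with the upper and lower sign respectively, by

$$m\sqrt{w_+}\,(w_-/w_+)^{j/2}(1-u^2)^{m-1}\{p(j-1)\pm p(j)\}.$$

Laplace's method gives $p(j-1)\sim p(j)\sim(2\pi m\sigma^2)^{-1/2}$. Since $\cos(j-1)\theta-\cos j\theta\sim(k-2)\theta^2/2$, it also gives $p(j-1)-p(j)\sim p(j)(k-2)/(2m\sigma^2)$. Hence, uniformly for $u=O(m^{-1/2})$ and $v\to v_0$,

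$$\partial_u\Psi_m\sim\sqrt{m/\pi}\;e^{-mu^2},\qquad \frac{\partial_v\Psi_m}{\partial_u\Psi_m}\sim\frac{k-2}{2mv_0^2}. \tag{9}$$

Take $m_1=\lceil\varepsilon^{-2}\rceil$ and $m_2=2m_1$. Let $\Delta$ denote the difference between values at two points $(\xi,y)$ and $(\xi',y)$ of $[-\varepsilon,\varepsilon]^2$. By (9) and the mean value theorem,

$$|\Delta u+\gamma_i\Delta v|\le C_B\,\varepsilon\,|\Delta\Psi_{m_i}|,\qquad \gamma_i\sim\frac{k-2}{2m_iv_0^2},\qquad i=1,2.$$

Here $k\ne2$ and $\gamma_2/\gamma_1\to1/2$. Solving for $\Delta u$ and $\Delta v$, and enlarging $C_B$, we obtain

$$|\Delta u|+|\gamma_1\Delta v|\le C_B\,\varepsilon\,(|\Delta\Psi_{m_1}|+|\Delta\Psi_{m_2}|). \tag{10}$$

Now fix $y$ and $m\in\{m_1,m_2\}$. Split $\{|\Xi|\le\varepsilon\}$ according to the sign of $\Psi_m-P(\mathrm{MAD}_n^{(k)}\le t)$. Both parts are events determined by $\mathrm{Med}_n$, because $F$ is continuous near $0$. So

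$$E\Big\{\big|\Psi_m-P(\mathrm{MAD}_n^{(k)}\le t)\big|\,\mathbf 1(|\Xi|\le\varepsilon)\Big\}\le2\alpha_n.$$

On $[-\varepsilon,\varepsilon]$ the density of $\Xi$ exceeds a positive absolute constant times $1/\varepsilon$. The average of $|\Delta\Psi_m|$ is therefore at most an absolute constant times $\alpha_n\le(A+o(1))\varepsilon^4$. Averaging (10) completes the proof. □

**Proof of Lemma 3.** Step 2 below adapts two classical devices: elimination of unknown functions by differencing (see Kagan, Linnik, and Rao, 1973), and comparison of polynomial approximations across scales (Campanato, 1964).

*Step 1: A linear equation.* By (7), $\log4ab$ and $\cosh D$ are smooth functions of $(u,v)$. Thus

$$[\log4ab]_\varepsilon+[\cosh D]_\varepsilon=O(\varepsilon^3). \tag{11}$$

By (6), $\log4ab$ is a function of $y$ plus $(\lambda'(0)-\rho'(0))\xi+o(\varepsilon)$. So $\lambda'(0)=\rho'(0)=:\kappa$. Define $\tilde\lambda(z)=o(z)$ by

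$$\lambda(z)=\lambda(0)+\kappa z-z^2/2-z^4/12+\tilde\lambda(z),$$

and define $\tilde\rho$ from $\rho$ in the same way. Put

$$\eta(\xi)=x-\xi,\qquad \mu(\xi)=2\log\cos x-2\log\cos\xi=o(\xi^2),$$

$$R=\tilde\lambda(y+x)+\tilde\rho(y-x)+\mu(\xi).$$

Since $-2\log\cos x=x^2+x^4/6+O(x^6)$, (6) yields

$$\log4ab=R-x^2y^2+(\text{a function of }y)+O(\varepsilon^6). \tag{12}$$

In particular, $[R]_\varepsilon=O(\varepsilon^3)$.

*Step 2: Stability.* We show that if $[R]_\varepsilon=O(\varepsilon^p)$ for some $p>2$, then

$$\|\eta\|_\varepsilon+\|\tilde\lambda\|_\varepsilon+\|\tilde\rho\|_\varepsilon=O(\varepsilon^{p-1}),\qquad \sup_{[-\varepsilon,\varepsilon]}\big(|\eta|+|\tilde\lambda|+|\tilde\rho|\big)=O(\varepsilon^{p/2}). \tag{13}$$

(a) *The bound for $\|\eta\|_\varepsilon$.* Choose $\psi$ so that $R_1=R-\psi(y)$ has $\|R_1\|_{50\varepsilon}=O(\varepsilon^p)$. For $i=0,1,2$, choose $\xi_i\in[2i\varepsilon,(2i+1)\varepsilon]$ with $\|R_1(\xi_i,\cdot)\|_{50\varepsilon}=O(\varepsilon^p)$. The points $x_i=x(\xi_i)$ are at least $\varepsilon/2$ apart. With $T_ig(y)=g(y+x_i)$,

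$$T_i\tilde\lambda+T_i^{-1}\tilde\rho-\psi=R_1(\xi_i,\cdot)-\mu(\xi_i),\qquad i=0,1,2.$$

The $T_i$ commute, so Cramer's rule applies. The determinant is $\pm(T_0T_1T_2)^{-1}V$, where $V=\prod_{i<l}(T_l-T_i)$. The cofactors for $\tilde\lambda$ and $\tilde\rho$ are differences of two translations, and so annihilate the constants $\mu(\xi_i)$. Hence

$$\|V\tilde\lambda\|_{3\varepsilon}+\|V\tilde\rho\|_{3\varepsilon}=O(\varepsilon^p).$$

Let $Mg(y)=Eg(y+Z)$, where $Z$ is the sum of three independent variables, uniform on the intervals $[x_i,x_l]$, $i<l$. Then $(Mg)''$ is absolutely continuous, with derivative $Vg/\prod_{i<l}(x_l-x_i)$. By Taylor's formula, $M\tilde\lambda$ and $M\tilde\rho$ are uniformly within $O(\varepsilon^p)$ of quadratic polynomials on $[-3\varepsilon,3\varepsilon]$. Apply $M$ to $R_1$ in the variable $y$ and average over $|y|\le\varepsilon$. This produces numbers $a_i(\varepsilon)$ with

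$$\|\mu-a_0(\varepsilon)-a_1(\varepsilon)x-a_2(\varepsilon)x^2\|_\varepsilon=O(\varepsilon^p).$$

Because $x=\xi+o(\varepsilon)$, the norm $\|\sum_{i\le2} a_ix^i\|_\varepsilon$ is comparable to $\sum|a_i|\varepsilon^i$, uniformly in the coefficients. It follows that $a_i(\varepsilon)-a_i(\varepsilon/2)=O(\varepsilon^{p-i})$. It also follows that $a_i(\varepsilon)\to0$, since $\mu=o(\xi^2)$. Summing over the scales $\varepsilon,\varepsilon/2,\dots$ gives $a_i(\varepsilon)=O(\varepsilon^{p-i})$, and so $\|\mu\|_\varepsilon=O(\varepsilon^p)$. For small $\xi$ we have $|\mu|\ge|\xi||\eta|$. Summing over dyadic ranges of $|\xi|$ now gives $\|\eta\|_\varepsilon=O(\varepsilon^{p-1})$.

(b) *The bounds for $\|\tilde\lambda\|_\varepsilon$ and $\|\tilde\rho\|_\varepsilon$.* As $\lambda$ and $\rho$ are monotone, $\tilde\lambda$ and $\tilde\rho$ have total variation $O(\varepsilon)$ on $[-3\varepsilon,3\varepsilon]$. Replacing $x$ by $\xi$ in their arguments therefore changes $R$ by $O(\|\eta\|_\varepsilon)$ in norm. So, for a suitable new $\psi$,

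$$R_2=\tilde\lambda(y+\xi)+\tilde\rho(y-\xi)-\psi(y)\quad\text{satisfies}\quad\|R_2\|_{50\varepsilon}=O(\varepsilon^{p-1}).$$

In the sense of distributions,

$$\partial_\xi(\partial_\xi-\partial_y)R_2=2\tilde\rho''(y-\xi),\qquad(\partial_\xi^2-\partial_y^2)R_2=\psi''(y).$$

Testing these identities shows that the convolutions of $\tilde\rho$ and $\psi$ with a fixed smooth kernel, rescaled to $[-\varepsilon,\varepsilon]$ or $[-2\varepsilon,2\varepsilon]$, have second derivatives $O(\varepsilon^{p-3})$ on $[-\varepsilon,\varepsilon]$. If $\chi_\varepsilon$ is such a probability kernel on $[-\varepsilon,\varepsilon]$, then

$$\tilde\lambda(z)=\int\{\psi(z-\xi)-\tilde\rho(z-2\xi)+R_2(\xi,z-\xi)\}\chi_\varepsilon(\xi)\,d\xi.$$

Thus $\tilde\lambda$ is within $O(\varepsilon^{p-1})$ of an affine function in the norm $\|\cdot\|_\varepsilon$. Since $p-1>1$ and $\tilde\lambda(z)=o(z)$, comparison across scales as in (a) gives $\|\tilde\lambda\|_\varepsilon=O(\varepsilon^{p-1})$. The same argument applies to $\tilde\rho$.

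(c) *The uniform bounds.* Near $0$, each of $\eta,\tilde\lambda,\tilde\rho$ is $o(z)$ and becomes nondecreasing on adding $Cz$, for a fixed $C>0$. A value of modulus $h$ in $[-\varepsilon,\varepsilon]$ therefore forces the integral of the modulus over $[-2\varepsilon,2\varepsilon]$ to be at least $h^2/(2C)$. That integral is $O(\varepsilon^p)$, which completes (13).

*Step 3: Proof of (i).* For smooth $\Theta$ with compact support in $(-1,1)^2$, write

$$\langle G,\Theta\rangle=\varepsilon^{-2}\iint G(\xi,y)\,\Theta(\xi/\varepsilon,y/\varepsilon)\,d\xi\,dy.$$

If $\Theta$ annihilates functions of $y$, then $|\langle G,\Theta\rangle|\le4\sup|\Theta|\,[G]_\varepsilon$. Moving a translation in $y$ onto $\Theta$ shows that

$$\langle\tilde\lambda(y+x)-\tilde\lambda(y+\xi),\Theta\rangle=O\big(\varepsilon^{-1}\|\eta\|_\varepsilon\|\tilde\lambda\|_{3\varepsilon}\big), \tag{14}$$

and similarly for $\tilde\rho$. Fix, once and for all, a smooth probability density $\theta$ with compact support in $(0,1)^2$.

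Suppose that $D(0,0)\ne0$. Then $D$ is locally a Lipschitz function of $\cosh D$, and (11) gives $[\log 2a]_\varepsilon+[\log 2b]_\varepsilon=O(\varepsilon^3)$. Test $\log2a$ against $\partial_\xi(\partial_\xi-\partial_y)\theta$, which annihilates functions of $y$ and of $y+\xi$. Test $\log 2b$ against $\partial_\xi(\partial_\xi+\partial_y)\theta$, which annihilates functions of $y$ and of $y-\xi$. Both act on functions of $\xi$ as $\partial_\xi^2\theta$ does. By (6), (14), and (13) with $p=3$,

$$\langle\kappa\eta-\log(1+\sin\xi),\partial_\xi^2\theta\rangle=O(\varepsilon^3),\qquad\langle-\kappa\eta-\log(1-\sin\xi),\partial_\xi^2\theta\rangle=O(\varepsilon^3).$$

But the sum of the left sides is $\langle-2\log\cos\xi,\partial_\xi^2\theta\rangle\sim2\varepsilon^2$, a contradiction.

Hence $a=b=1/2$ at the origin, that is, $\lambda(0)=\rho(0)=0$. Now $D=(\kappa-1)\xi+o(\varepsilon)$, so (11) forces $\kappa=1$. Then (6) and (8) give $u=-y+o(\varepsilon)$.

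*Step 4: Proof of (ii).* Since $\operatorname{artanh}(\sin\xi)=\xi+\xi^3/6+O(\xi^5)$, (6) gives

$$D=-xy-x^3/6+E,\qquad |E|\le2|\eta|+|\tilde\lambda(y+x)|+|\tilde\rho(y-x)|+O(\varepsilon^4).$$

By (i), the last term of (8) is $D^2(1+y+o(\varepsilon))$. This equals

$$x^2y^2+Q+o(\varepsilon^5)+O(\varepsilon^2|E|+E^2),\qquad Q=\xi^2y^3+\tfrac13\xi^4y.$$

Suppose that $[R]_\varepsilon=O(\varepsilon^p)$ with $3\le p\le5$. Then (8), (12) and (13) yield

$$[R+Q]_\varepsilon\le5[u]_\varepsilon+o(\varepsilon^5)+O(\varepsilon^q),\qquad q=\min\{p+1,\ 3p/2-1\}. \tag{15}$$

So $p$ may be replaced by $\min\{q,5\}$. Starting from $p=3$, we obtain in turn $7/2$, $17/4$ and $5$. Now (13) with $p=5$ gives (ii).

*Step 5: Proof of (iii).* Let $\mathcal L=\partial_\xi\partial_y(\partial_\xi^2-\partial_y^2)$. The test function $\mathcal L\theta$ annihilates functions of $\xi$, of $y$, of $y+\xi$ and of $y-\xi$. By (14) and (ii), $\langle R,\mathcal L\theta\rangle=O(\varepsilon^7)$. On the other hand, $\mathcal LQ=8\xi-12\xi=-4\xi$. Therefore

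$$\langle R+Q,\mathcal L\theta\rangle=-4\varepsilon^5\iint\xi\,\theta(\xi,y)\,d\xi\,dy+O(\varepsilon^7).$$

The integral is positive, and $\theta$ does not depend on $F$. Comparison with (15) for $p=5$ proves (iii). □

## 3 Exact Rates for Smooth Parents

We now treat all $n$ and $k$, including the cases in which either statistic is an average of two order statistics. Write $f=F'$.

**Theorem 5** *Let $F$ be smooth and satisfy (2), and fix $k\ge1$. There is an integer $r\in\{1,2,3,4\}$ such that*

$$\beta_n=O(n^{-r/2}),\qquad\limsup_{n\to\infty} n^{r/2}\alpha_n>0.$$

*With the normalization $\nu=0$ and $f(0)=1/2$, we have $r=4$ if and only if*

$$\begin{aligned}2F(z)&=1+z-z^3/6+O(z^4),\\ 4F(-\zeta+z)&=1+z-z^3/3-z^4/6+O(z^5),\\ 4\{1-F(\zeta-z)\}&=1+z-z^3/3-z^4/6+O(z^5).\end{aligned}\tag{16}$$

**Corollary 6** *The following hold for every fixed $k$, with examples not depending on $k$.*

(i) *There is a positive, symmetric, infinitely differentiable density with $r=4$.*

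(ii) *If $r=4$, then $f$ has strict local maxima at $\nu$ and $\nu\pm\zeta$. Thus smooth unimodal parents satisfying (2) have $r\le3$.*

(iii) *There are smooth symmetric unimodal parents with $r=3$ and with $r=2$. The normal distribution has $r=1$.*

The proofs use an expansion of the joint density, obtained by exponential tilting in the manner of Daniels (1954). Let $i_1=1$ if $n$ is even and $i_2=1$ if $n+k$ is odd, each being $0$ otherwise. Regard $s,a,b,u,v$ as functions of $(x,y)$, and put

$$\tau=-\operatorname{artanh}\frac uv,\qquad\omega=\operatorname{artanh}s+\frac14\log\Big(1+\frac{(a-b)uv}{b(1-b)}\Big),$$

$$K=(k-2)\tau+i_1\log\cosh\omega+i_2\log\cosh\tau.$$

**Lemma 7** *Let $F$ be smooth, fix $k$ and the parity of $n$, and put $\delta=(n-1)^{-1/2}$. Apart from a measure of exponentially small mass, the law of $(\mathrm{Med}_n,\ \zeta-\mathrm{MAD}_n^{(k)})$ is carried by a fixed small square about the origin. There it has density*

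$$C_n\exp\{\delta^{-2}I+J+\delta^2J_1+\delta^4J_2+O(\delta^6)\}, \tag{17}$$

*with uniform remainder. Here $C_n$ is a constant, $J_1$ and $J_2$ are smooth functions, and*

$$I=\tfrac12\log(1-s^2)+\tfrac12\log(1-u^2),\qquad J=\log f(x)+\log|\partial_y\arcsin u|-K.$$

**Proof of Lemma 7.** Let the $1+i_1$ observations defining the median be at $x\pm g$. Let the $1+i_2$ deviations defining the MAD be $t\pm h$. Here $g,h\ge0$, with $g=0$ if $i_1=0$ and $h=0$ if $i_2=0$.

By Theorem 1 and Lemma 2 of Serfling and Mazumder (2009), each of the order statistics involved differs from its limit by more than a fixed amount with exponentially small probability. (Moving the center moves each ordered deviation by at most the same amount.) We may therefore confine $|x|,|y|,g,h$ to a small fixed interval.

The remaining $N=n-2-i_1-i_2$ observations fall in four cells, with probabilities

$$\pi_1=F(x-t-h),\qquad\pi_2=F(x-g)-F(x-t+h),$$

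$$\pi_3=F(x+t-h)-F(x+g),\qquad\pi_4=1-F(x+t+h).$$

Give each observation defining the MAD the sign $+1$ or $-1$ according as it lies right or left of $x$, and let $l_1$ be the sum of these signs. The cell counts must satisfy exactly the two constraints

$$N_1+N_2-N_3-N_4=l_1,\qquad N_2+N_3-N_1-N_4=l_2:=k-2-i_1.$$

Let $T$ be the sum of $N!\prod\pi_i^{N_i}/N_i!$ over these counts. Up to a constant, the joint density of $x$, $y$ and the nontrivial gaps is the sum, over the signs, of $T$ times the product of $f$ at the defining observations.

Write

$$(\pi_1,\pi_2,\pi_3,\pi_4)=(q_1e^{\omega+\tau},\ q_2e^{\omega-\tau},\ q_1e^{-\omega-\tau},\ q_2e^{\tau-\omega}),\qquad\Lambda=2(q_1+q_2),$$

so that $q_1=\sqrt{\pi_1\pi_3}$ and $q_2=\sqrt{\pi_2\pi_4}$. At $g=h=0$ these $\omega$ and $\tau$ agree with those defined above, and $\Lambda=e^I$. Extracting a Fourier coefficient gives

$$T=\frac{\Lambda^Ne^{l_1\omega-l_2\tau}}{4\pi^2}\iint_{[-\pi,\pi]^2}\Big(\frac{q_1\cos\theta_1+q_2\cos\theta_2}{q_1+q_2}\Big)^N\cos\frac{(l_1-l_2)\theta_1}2\,\cos\frac{(l_1+l_2)\theta_2}2\,d\theta_1d\theta_2.$$

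The integers $l_1,l_2,N$ have the same parity, so the points $(0,0)$ and $(\pi,\pi)$ of the torus contribute equally. By Laplace's method,

$$T=\frac{\Lambda^{N+1}e^{l_1\omega-l_2\tau}}{2\pi N\sqrt{q_1q_2}}\,\big(1+b_1N^{-1}+b_2N^{-2}+\cdots\big),$$

a uniform asymptotic expansion with smooth coefficients.

Put $\Gamma=f(x-t)e^{-\omega}+f(x+t)e^{\omega}$, which is positive by (1). After summing over signs, the leading term of the density at $g=h=0$ is a constant times

$$\Lambda^{N+1}(q_1q_2)^{-1/2}f(x)^{1+i_1}\,\Gamma^{1+i_2}\,e^{-(k-2-i_1)\tau}.$$

At $g=h=0$, direct differentiation gives

$$-\partial_g\Lambda=2f(x)e^\tau\cosh\omega>0,\qquad-\partial_h\Lambda=2\Gamma\cosh\tau>0.$$

We integrate out each nontrivial gap by repeated integration by parts. This preserves the uniform expansion with smooth coefficients, and multiplies the leading term by $\Lambda/(N|\partial_g\Lambda|)$ or $\Lambda/(N|\partial_h\Lambda|)$. The resulting leading term is a constant times

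$$\Lambda^{n-1}f(x)\,\Gamma\,(q_1q_2)^{-1/2}e^{-K}.$$

Finally, $\arcsin u=\pi/2-\arcsin\sqrt a-\arcsin\sqrt b$, so that

$$2|\partial_y\arcsin u|=\frac{f(x-t)}{\sqrt{\pi_1\pi_2}}+\frac{f(x+t)}{\sqrt{\pi_3\pi_4}}=\frac{\Gamma}{\sqrt{q_1q_2}}.$$

Taking logarithms gives (17). □

**Proof of Theorem 5.** Write $O_j$ for $O((|x|+|y|)^j)$. For smooth $G$, let $\operatorname{ord}G$ be its order of vanishing at the origin, and put

$$G^\circ(x,y)=G(x,y)-G(x,0)-G(0,y)+G(0,0).$$

Every monomial in the Taylor series of $G^\circ$ is divisible by $xy$.

*The rate for one parity of $n$.* Let $d=\operatorname{ord}\{u(x,y)-u(0,y)\}$. Differentiating $uv=1-a-b$ shows that $u_y(0,0)\ne0$ by (1), and that $u_x(0,0)=0$ by (2). So $d\ge2$. If $d$ is finite, the leading term of $I^\circ$ is $-u_y(0,0)\,y$ times that of $u(x,y)-u(0,y)$. In all cases $\operatorname{ord}I^\circ=d+1$ and $\operatorname{ord}(J^\circ+K^\circ)\ge d-1$. Hence

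$$r':=\min\{\operatorname{ord}I^\circ-2,\ \operatorname{ord}J^\circ,\ \operatorname{ord}J_1^\circ+2\}=\min\{d-1,\ \operatorname{ord}K^\circ,\ \operatorname{ord}J_1^\circ+2\}. \tag{18}$$

Note that $r'\ge1$ and that the last entry is at least $4$.

Rescale by $(x,y)=\delta(X,Y)$. Since $I$ has a nondegenerate maximum at the origin, the mass outside $|X|,|Y|\le\log n$ is smaller than every power of $\delta$. Let $G_n$ be the exponent in (17) without its remainder. On this square, let $\Pi_n$ be the probability measure with density proportional to $\exp(G_n-G_n^\circ)$. It is a product measure. Its density converges, under a Gaussian dominating function, to that of a nondegenerate product normal law $\Pi$.

If $r'\le4$, Taylor's formula gives $G_n^\circ=\delta^{r'}H(X,Y)+o(\delta^{r'})$ uniformly on the square, for a polynomial $H$ divisible by $XY$. Moreover $H\ne0$, because the contributions of $I,J,J_1$ have the distinct degrees $r'+2$, $r'$, $r'-2$. The rescaled joint law is thus

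$$\Big\{1+\delta^{r'}\Big(H-\int H\,d\Pi_n\Big)\Big\}\Pi_n+o(\delta^{r'})$$

in total variation. Subtracting the product of the marginals, we find that the rescaled $\delta^{-r'}\mathcal D_n$ converges in total variation to

$$\{H-E_\Pi(H\mid X)-E_\Pi(H\mid Y)+E_\Pi H\}\,\Pi.$$

This measure is nonzero, as $H$ is not a sum of a function of $X$ and a function of $Y$. So $\delta^{-r'}\alpha_n$ and $\delta^{-r'}\beta_n$ have finite positive limits along the given parity. If $r'>4$, the same argument gives $\beta_n=o(\delta^4)$.

Let $r$ be the smaller of the two values of $r'$. It remains to show that $r\ge4$ implies $r=4$ and (16), and that (16) implies $r\ge4$.

*Necessity.* Suppose that $r\ge4$. By (18), $d\ge5$, and $K^\circ=O_4$ for both parities. In particular $u(x,0)=O(x^5)$. We claim that

$$v(x,y)-v(0,y)=O_3. \tag{19}$$

If $k\ne2$, take $n$ odd. Then $K$ is a function of $\tau$ with nonzero derivative at $0$, and $K(x,0)=O(x^5)$. So $K(x,y)-K(0,y)=O_4$, and the same holds for $u/v$. Hence $u(0,y)\{1/v(x,y)-1/v(0,y)\}=O_4$. As $u(0,y)$ has order exactly one, (19) follows.

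If $k=2$, take $n$ even, so that $K=\log\cosh\omega$. Then

$$\partial_yK^\circ(x,0)=\frac{s\,(a-b)\,v\,u_y}{4b(1-b)}\bigg|_{y=0}+O(x^5).$$

This is $O(x^3)$, so $D(x,0)=O(x^2)$. Thus $\cosh D$ is a function of $y$ up to $O_3$, and (7) gives (19).

Lemma 3 now applies. Part (iii) excludes $d\ge6$, so $d=5$ and $r=4$. By part (ii) and smoothness, $s=\sin x+O(x^4)$, while $\tilde\lambda=\lambda-\lambda_*$ and $\tilde\rho=\rho-\lambda_*$ are $O(z^4)$. Whenever these three relations hold, we have $D=-xy+O_3$, and (8) becomes

$$2\log(1-u)=2\lambda_*(y)+\tilde\lambda(y+x)+\tilde\rho(y-x)+O_5. \tag{20}$$

No nontrivial linear combination of $(y+x)^4$ and $(y-x)^4$ is free of $x$. So $d=5$ forces $\tilde\lambda$ and $\tilde\rho$ to be $O(z^5)$. Since $e^{\lambda_*(z)}=1+z-z^3/3-z^4/6+O(z^5)$, we have (16).

*Sufficiency.* Under (16), formula (20) gives $d\ge5$. As $D=O_2$, (7) gives $v=1+O_4$, so $\tau$ is a function of $y$ up to $O_5$. Also $(a-b)u=O_3$, so $\omega=\operatorname{artanh}s+O_3$, and $\log\cosh\omega$ is a function of $x$ up to $O_4$. Hence $K^\circ=O_4$ for every $k$ and both parities, and (18) gives $r\ge4$. □

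**Proof of Corollary 6.** (i) Take $\zeta=1$. For small $|z|$, set

$$F(z)=\tfrac12(1+\sin z),\qquad F(-1+z)=1-F(1-z)=\tfrac14\exp\big(z-z^2/2-z^4/12\big).$$

Extend $F$ to a symmetric, infinitely differentiable distribution function with positive derivative. Then (16) holds.

(ii) By (16), $f(z)=\frac12(1-z^2/2)+O(z^3)$ and $f(\pm\zeta+z)=\frac14(1-z^2)+O(z^3)$.

(iii) For symmetric $F$, the function $K$ is even in $x$, so $K^\circ=O_3$. By (18), $r=1$ if $d=2$, $r=2$ if $d=3$, and $r\ge3$ if $d\ge4$.

Write $\lambda(z)=\rho(z)=\kappa z+\kappa_2z^2+\kappa_3z^3+O(z^4)$. Then $u=-\kappa y+O_2$ and $D=(\kappa-1)x+2\kappa_2xy+O_3$. By (8), the terms of $2\log(1-u)$ that involve $x$ and have degree at most three are

$$\{2\kappa_2+1+(\kappa-1)^2\}\,x^2+\{6\kappa_3+4(\kappa-1)\kappa_2+\kappa(\kappa-1)^2\}\,x^2y. \tag{21}$$

In scale-invariant form, the first coefficient vanishes exactly when

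$$f'(-\zeta)=2f(0)\{2f(\zeta)-f(0)\}. \tag{22}$$

For the standard normal law the two sides are $0.214\ldots$ and $0.188\ldots$, so $r=1$.

Next prescribe $\zeta=3/5$, $f(0)=1/2$, $f(\pm\zeta)=3/8$ and $f'(-\zeta)=1/4$, which satisfy (22). Since $\frac38\zeta<\frac14<\frac12\zeta$ and $f'(-\zeta)>0$, there is a smooth symmetric unimodal density with these values, with mass $1/4$ on $[-\zeta,0]$, and with any desired value of $f''(-\zeta)$. The second coefficient in (21) is a nonconstant affine function of $f''(-\zeta)$. One choice makes it zero, and then $r=3$ by (ii). Every other choice gives $r=2$. □
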